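# Unbiased Estimation of a Distribution Function from Perfectly Ranked Set Samples with Missing Ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** For each rank $r$ in a set $\mathcal R\subset\{1,\dots,k\}$, $k\ge3$, we observe a fixed number of independent copies of the $r$-th smallest of $k$ draws from an unknown distribution function $F$. The standard unbiased estimators of $F$ and of its mean need all $k$ ranks. We determine all sets $\mathcal R$ for which unbiased estimation is possible, given enough observations. For continuous $F$ these are the sets containing $1$ and $k$. For arbitrary $F$ they are the sets containing $1$, $k$ and any third rank. In both cases $k+1-\#\mathcal R$ observations per sampled rank suffice, and no smaller bound in terms of $k$ and $\#\mathcal R$ is possible.

For fixed $k$ and large samples with positive limiting proportions of the sampled ranks, the unbiased estimator can be chosen to be a genuine distribution function. It can also be made asymptotically equivalent to the likelihood or the moment estimator studied by Dümbgen and Zamanzade. Consequently these designs, and no others, yield an exact draw from $F$ from a fixed finite number of observations.

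**Key words:** Bernoulli factory; empty strata; extreme ranked set sampling; rational curve; unbalanced samples; unbiased estimation.

## 1 Introduction

In ranked set sampling (McIntyre 1952) one orders small sets of $k$ units by inexpensive means and measures one unit per set. We assume throughout that the ranking is perfect and that $k\ge3$. The data are independent variables $X_1,\dots,X_n$ with fixed ranks $R_1,\dots,R_n$. If $R_i=r$, then $X_i$ has distribution function $F_r=B_r(F)$, where

$$B_r(p)=\sum_{j=r}^k\binom kj p^j(1-p)^{k-j},\qquad \beta_r(p):=B_r'(p)=k\binom{k-1}{r-1}p^{r-1}(1-p)^{k-r}.$$

This also covers judgement post-stratification (MacEachern et al. 2004), conditionally on the ranks. Let $N_r$ be the number of observations with rank $r$, and put

$$\mathcal R:=\{r:N_r>0\},\qquad s:=\#\mathcal R .$$

For $r\in\mathcal R$, let $\widehat F_r$ be the empirical distribution function of the observations with rank $r$.

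Unbiased estimation in this model has rested on the identity

$$\frac1k\sum_{r=1}^kB_r(p)=p. \tag{1}$$

It gives the unbiased estimator of the mean analyzed by Takahasi and Wakimoto (1968), and the stratified estimator $k^{-1}\sum_r\widehat F_r$ of Stokes and Sager (1988). The $B_r$ are linearly independent, so no fixed linear combination of the $\widehat F_r$ is unbiased once a single stratum is empty.

Many designs leave strata empty on purpose. Examples are extreme ranked set sampling (Samawi et al. 1996), median ranked set sampling (Muttlak 1997) and percentile designs (see Sevil and Yildiz 2023). Their sample means are unbiased under symmetry assumptions, but not in general.

Two nonlinear estimators of $F$ remain available with empty strata. The pointwise likelihood estimator $\widehat F^{\rm L}$ goes back to Kvam and Samaniego (1994), and the moment estimator $\widehat F^{\rm M}$ to Chen (2001). For ${\rm Z}={\rm L},{\rm M}$, the value $\widehat F^{\rm Z}(x)$ is the solution $p\in[0,1]$ of

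$$\sum_{r\in\mathcal R}N_r\,v_r^{\rm Z}(p)\bigl(\widehat F_r(x)-B_r(p)\bigr)=0,\qquad v_r^{\rm M}:=1,\quad v_r^{\rm L}(p):=\frac{p(1-p)\beta_r(p)}{B_r(p)(1-B_r(p))}, \tag{2}$$

with $v_r^{\rm L}$ extended continuously to $[0,1]$. Dümbgen and Zamanzade (2020), extending work of Huang (1997), prove functional limit theorems for both when the ranks $1$ and $k$ have positive limiting proportions. They show that the asymptotic variance of $\widehat F^{\rm L}$ never exceeds that of the other two estimators, and that the stratified estimator can be arbitrarily inefficient.

So among these three estimators, one is unbiased but needs every rank, while the other two tolerate empty strata but are biased in general. We ask whether this conflict is real. We know of no earlier result that decides it for nonlinear estimators.

Section 2 characterizes the sets $\mathcal R$ that permit unbiased estimation and gives a sharp bound on the sample sizes. The key is to replace (1) with nonlinear identities, which exist because of the geometry of the complex curve $z\mapsto(B_r(z))_{r\in\mathcal R}$. Section 3 shows that, for large samples, exact unbiasedness is compatible with being a distribution function and costs nothing to first order compared with $\widehat F^{\rm L}$ or $\widehat F^{\rm M}$. The proofs are in the appendix.

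## 2 Unbiased estimation for finite samples

Fix $x\in\mathbb R$, and let $\theta(F)$ be either $F(x)$ or the mean of $F$. An estimator is unbiased on a class of distributions if it is integrable with expectation $\theta(F)$ for every $F$ in the class. It may be nonlinear and unbounded. Randomization does not help, since it can be averaged out.

**Continuous distributions.** Here only the two extreme ranks matter.

**Theorem 1** (Continuous $F$).

*(a) If $\theta$ has an estimator that is unbiased for all continuous $F$ with bounded support, then $1,k\in\mathcal R$, and*

$$N_1\ge\min(\mathcal R\setminus\{1\})-1,\qquad N_k\ge k-\max(\mathcal R\setminus\{k\}).$$

*(b) Suppose that $1,k\in\mathcal R$ and $N_r\ge k+1-s$ for all $r\in\mathcal R$. Then there is a step function $\widehat F^{\rm U}$, with jumps only at the observations, such that $\mathbb E\,\widehat F^{\rm U}(x)=F(x)$ for all $x$ and all continuous $F$. Moreover $\int y\,d\widehat F^{\rm U}(y)$ is unbiased for the mean whenever the mean exists.*

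Thus one observation per sampled rank suffices if no rank is missing, and each missing rank costs at most one further round. For $\mathcal R=\{1,\dots,s-1,k\}$, part (a) gives $N_k\ge k+1-s$. So the bound in (b) is sharp for every $s\in\{2,\dots,k\}$.

If only minima and maxima are measured, unbiased estimation is possible if and only if there are at least $k-1$ of each. Median designs, and percentile designs that omit an extreme rank, admit no unbiased estimator at any sample size.

**Arbitrary distributions.** If $F$ may have atoms, as with binary data, the answer changes.

**Theorem 2** (Arbitrary $F$).

*(a) If $\theta$ has an estimator that is unbiased for all distributions on $\{x,x+1\}$, then $1,k\in\mathcal R$ and $s\ge3$. The same conclusion holds if some function of $(\widehat F_r(x))_{r\in\mathcal R}$ is unbiased for $F(x)$ for all continuous $F$.*

*(b) Suppose that $1,k\in\mathcal R$, $s\ge3$ and $N_r\ge k+1-s$ for all $r\in\mathcal R$. Then $\widehat F^{\rm U}(x)$ in Theorem 1(b) can be chosen as a polynomial in $(\widehat F_r(x))_{r\in\mathcal R}$, and the conclusions of Theorem 1(b) hold for all $F$.*

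For instance, if $k$ is odd, then $k-2$ copies each of the minimum, the median and the maximum suffice, without any assumption of symmetry or continuity.

**The underlying identities.** The third rank is needed because the plane curve $(B_1,B_k)$ has complex double points. The next lemma shows that any third rank separates all of them.

**Lemma 3** (Double points).

*(a) The pairs of complex numbers $z\ne z'$ with $B_1(z)=B_1(z')$ and $B_k(z)=B_k(z')$ are given by*

$$z=\frac{\eta-1}{\eta-\zeta},\qquad z'=\zeta z,\qquad 1-z'=\eta(1-z),$$

*where $\zeta\neq\eta$ are $k$-th roots of unity different from $1$. This yields $(k-1)(k-2)$ different points $z$.*

*(b) For each such pair and each $r$ with $1<r<k$, we have $B_r(z)\ne B_r(z')$.*

Part (b) is proved by a congruence when $r$ is far from both extremes, and by a bound on Galois conjugates otherwise. The lemma leads to two substitutes for (1).

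**Lemma 4** (Identities).

*(a) If $1,k\in\mathcal R$ and $s\ge3$, there is a real polynomial $H$ of total degree at most $k+1-s$ with*

$$H\bigl((B_r(p))_{r\in\mathcal R}\bigr)\equiv p. \tag{3}$$

*(b) There are unique real polynomials $A_1,A_k$ of total degree at most $k-2$ with*

$$A_1(B_1,B_k)\,\beta_1+A_k(B_1,B_k)\,\beta_k\equiv1. \tag{4}$$

**Computation of the estimators.** The coefficients in (3) and (4) solve finite linear systems that depend only on $k$ and $\mathcal R$. They are turned into estimators by the classical device for polynomial functionals (Halmos 1946). Let $P$ be a polynomial whose degree in $y_r$ is at most $N_r$. Obtain $P_{\mathbf N}$ from it by replacing each power $y_r^j$ with

$$\prod_{i=0}^{j-1}\frac{N_ry_r-i}{N_r-i}.$$

The counts $N_r\widehat F_r(x)$ are independent and binomial, so

$$\mathbb E\,P_{\mathbf N}\bigl((\widehat F_r(x))_r\bigr)=P\bigl((F_r(x))_r\bigr). \tag{5}$$

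For $s\ge3$ we set

$$\widehat F^{\rm U}(x):=H_{\mathbf N}\bigl((\widehat F_r(x))_{r\in\mathcal R}\bigr). \tag{6}$$

For $\mathcal R=\{1,k\}$ we set

$$\widehat F^{\rm U}(x):=\sum_{i=1}^n\frac{1_{[X_i\le x]}}{N_{R_i}}\,(A_{R_i})_{\mathbf N^{(i)}}\bigl(\widehat F_1^{(i)}(X_i),\widehat F_k^{(i)}(X_i)\bigr), \tag{7}$$

where the superscript $(i)$ means that observation $i$ is left out. In contrast to (6), this estimator uses the order in which minima and maxima interlace.

**Example.** Let $k=3$ and $(N_1,N_2,N_3)=(2,0,2)$. With $q=1-p$, identity (4) is equivalent to

$$p^2(5-2p^3+10q^3)+q^2(5-2q^3+10p^3)=3 .$$

Let $E_i=1$ for the smaller minimum and for the larger maximum, and $E_i=0$ for the other two observations. Call a minimum and a maximum discordant if the maximum is the smaller of the two. Let $D_i$ be the number of discordant pairs containing observation $i$. Then

$$\widehat F^{\rm U}(x)=\sum_{i=1}^4\frac{5-2E_i+5D_i}{18}\,1_{[X_i\le x]}$$

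is unbiased for every continuous $F$, although no median has been measured. Its total mass is random, with expectation one.

## 3 Asymptotic considerations

The estimators (6) and (7) need not be distribution functions, and their variances have not been controlled. Both defects can be removed for large samples. Fix $k$ and a set $\mathcal R$ containing $1$ and $k$, and let $n\to\infty$ with

$$N_r/n\to\pi_r>0\quad\text{for }r\in\mathcal R,\qquad N_r=0\quad\text{otherwise}.$$

Let $\mathcal F$ be the class of all distribution functions if $s\ge3$, and the class of all continuous ones if $s=2$.

**Theorem 5** (Removing the bias). *For ${\rm Z}={\rm L},{\rm M}$ there are estimators $\widehat F_n^{\rm U}$ and a number $n_0$ with the following properties.*

*(i) For $n\ge n_0$ and every data set, $\widehat F_n^{\rm U}$ is the distribution function of a probability measure on $\{X_1,\dots,X_n\}$.*

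*(ii) For $n\ge n_0$, $\ \mathbb E\,\widehat F_n^{\rm U}(x)=F(x)$ for all $x$ and all $F\in\mathcal F$.*

*(iii) $\displaystyle\ \sup_{F\in\mathcal F}\ n\,\mathbb E\,\|\widehat F_n^{\rm U}-\widehat F_n^{\rm Z}\|_\infty^2\to0$.*

By (iii), for continuous $F$ the process $\sqrt n(\widehat F_n^{\rm U}-F)$ has the Gaussian limit that Dümbgen and Zamanzade (2020, Theorem 2 and Corollary 4) obtain for $\widehat F_n^{\rm Z}$. In particular, for ${\rm Z}={\rm L}$ and $t=F(x)\in(0,1)$, its asymptotic variance is

$$K^{\rm L}(t)=\Bigl(\sum_{r\in\mathcal R}\frac{\pi_r\,\beta_r(t)^2}{B_r(t)(1-B_r(t))}\Bigr)^{-1}.$$

This is the Cramér–Rao bound for estimators based on the counts $N_r\widehat F_r(x)$.

**Implications for simulation.** Say that $\mathcal R$ *reproduces random sampling* on a class of distributions if the following holds for some fixed stratum sizes. A randomized rule, not depending on $F$, selects one of the observations in such a way that the selected value has distribution exactly $F$, for every $F$ in the class.

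**Corollary 6** (Exact draws). *A set $\mathcal R$ reproduces random sampling on the continuous distributions if and only if $1,k\in\mathcal R$. It does so on all distributions if and only if $1,k\in\mathcal R$ and $s\ge3$.*

Indeed, a draw from $\widehat F_n^{\rm U}$ in Theorem 5 has distribution $F$. Conversely, an exact draw $Y$ gives the unbiased estimator $1_{[Y\le x]}$, so Theorems 1(a) and 2(a) apply.

Disjoint blocks of data then give a simple random sample of any prescribed size. Hence every unbiased estimator, exact test and exact confidence region for simple random samples has a counterpart in these designs, given enough observations.

The step from a positive polynomial to a bounded simulation procedure is familiar from Bernoulli factories (Keane and O'Brien 1994; Nacu and Peres 2005), and we borrow it. The additional difficulty here is that the input probabilities $B_r(p)$ must be inverted exactly, by one polynomial that is increasing in each argument.

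## Conclusions and future research

Under perfect ranking, unbiased estimation does not require a complete set of ranks. It requires the two extreme ranks, and one more if atoms are allowed. The condition under which Dümbgen and Zamanzade (2020) obtained their limit theorems, presence of both extreme ranks, is therefore also the exact condition for unbiasedness when $F$ is continuous.

Several questions remain open. The bound $k+1-s$ is sharp in terms of $k$ and $s$, but particular sets $\mathcal R$ may need fewer observations. The number $n_0$ in Theorem 5 is not explicit. That theorem matches $\widehat F^{\rm L}$ and $\widehat F^{\rm M}$, and we do not claim semiparametric efficiency. Finally, our constructions use the exact form of the $B_r$, so ranking errors will in general introduce bias.

## Appendix: Proofs

Recall that $B_k(p)=p^k$, $B_1(p)=1-(1-p)^k$ and $B_r(1-p)=1-B_{k+1-r}(p)$.

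### Proof of Lemma 3

**Part (a).** The two equations say that $z^k=z'^k$ and $(1-z)^k=(1-z')^k$. Since $z\ne z'$, we get $z\notin\{0,1\}$, $z'=\zeta z$ and $1-z'=\eta(1-z)$, with $k$-th roots of unity $\zeta,\eta\ne1$. Hence $(\eta-\zeta)z=\eta-1$, which forces $\zeta\ne\eta$ and gives the formula. The converse is a direct computation.

Since $|z'|=|z|$ and $|1-z'|=|1-z|$, we have $z'=\bar z$. So $z$ determines $(\zeta,\eta)$, and there are $(k-1)(k-2)$ points $z$.

**Part (b).** Passing to $(1-z,1-z')$ if necessary, we may assume $r\le(k+1)/2$. Put $m:=r-1$, so that $m\ge1$ and $k\ge2m+1$. Put also

$$u:=\frac z{1-z}=\frac{\eta-1}{1-\zeta},\qquad\omega:=\frac\zeta\eta\ne1 .$$

Then

$$\frac{z'}{1-z'}=\omega u,\qquad 1+u=\frac{\eta-\zeta}{1-\zeta},\qquad 1+\omega u=\frac{1+u}\eta .$$

We have $1-B_r(z)=(1-z)^k\sum_{j=0}^m\binom kju^j$, and likewise for $z'$. Suppose that $B_r(z)=B_r(z')$. Then

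$$\sum_{j=1}^m\binom kj(1-\omega^j)\,u^j=0. \tag{8}$$

We derive a contradiction in three steps.

*Step 1: Equation (8) implies $k\le9m-1$.* Let $\gamma:=m/(k-m+1)$ and $c_j:=\binom k{m-j}/\binom km$. Then $c_0=1$ and $c_{j+1}\le\gamma c_j$, and (8) becomes

$$\sum_{j=0}^{m-1}c_j(1-\omega^{m-j})\,u^{-j}=0 .$$

Put $\tau:=\gamma/|u|$ and distinguish two cases.

- If $\omega^m\ne1$, then $\delta:=|1-\omega^m|$ satisfies $\delta\le2\sum_{j\ge1}\tau^j$. Since $\delta\le2$, this implies $\tau\ge\delta/4$. Set $\lambda:=(1-\eta)(1-\omega^m)$.
- If $\omega^m=1$, then $m\ge2$ and the term $j=0$ vanishes. Compare the term $j=1$ with the remaining ones, using $|1-\omega^{-j}|\le j|1-\omega|$. This gives $1\le\sum_{j\ge2}j\tau^{j-1}$, whence $\tau\ge1/4$. Set $\lambda:=1-\eta$.

In both cases $|\lambda|\le4\gamma|1-\zeta|\le8\gamma$.

Equation (8) and the case distinction are preserved by all automorphisms of the $k$-th cyclotomic field. So the same bound holds for every conjugate of $\lambda$. But $\lambda$ is a nonzero algebraic integer, and therefore has a conjugate of modulus at least one. Thus $\gamma\ge1/8$, that is, $k\le9m-1$.

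*Step 2: Equation (8) is incompatible with the following property.*

> (P) There is an $a\in\{1,\dots,m\}$, coprime to $k$, such that $k-a$ has a prime factor $\ell>m$.

Suppose that (P) holds. Let $\mathcal O$ be the ring generated by $1/k$ and the $k$-th roots of unity. Since $\prod_{\xi^k=1,\,\xi\ne1}(1-\xi)=k$, each factor $1-\xi$ is a unit of $\mathcal O$. Hence $u$, $1+u$ and $1-\eta^{-a}$ are units. The prime $\ell$ does not divide $k$, so it is not a unit.

For $j\le m<\ell$ we have $\binom kj\equiv\binom aj\pmod\ell$. Since $a\le m$, the left side of (8) is congruent modulo $\ell\mathcal O$ to

$$(1+u)^a-(1+\omega u)^a=(1+u)^a(1-\eta^{-a}).$$

This is a unit, so it does not lie in $\ell\mathcal O$. This contradicts (8).

*Step 3: Property (P) holds whenever $2m+1\le k\le9m-1$.* Let $k-g$ be the largest prime below $k$. If $g\le m$, this prime exceeds $k/2>m$, and (P) holds with $a=g$.

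By a theorem of Breusch (1932), for every $y\ge48$ there is a prime between $y$ and $9y/8$. For $k\ge55$ take $y=(8k-1)/9$. Then $y\ge k-m$ and $9y/8<k$, so $g\le m$.

It remains to treat $k\le54$ with $m<g$. Then $k\le9g-10$, and the list of primes up to $53$ leaves exactly these cases:

| $k$ | 5 | 7 | 10 | 11 | 16 | 17 | 23 | 28 | 29 | 37 |
|---|---|---|---|---|---|---|---|---|---|---|
| $g$ | 2 | 2 | 3 | 4 | 3 | 4 | 4 | 5 | 6 | 6 |
| $a$ | 1 | 1 | 1 | 1 | 1 | 2 | 1 | 3 | 1 | 2 |
| $\ell$ | 2 | 3 | 3 | 5 | 5 | 5 | 11 | 5 | 7 | 7 |

In each column $a$ is coprime to $k$, $a\le\lceil(k+1)/9\rceil\le m$, $\ell$ divides $k-a$, and $\ell\ge g>m$. So (P) holds, and the three steps together rule out (8). $\square$

### Proof of Lemma 4

**Part (a).** We use the following theorem of Gruson, Lazarsfeld and Peskine (1983). Let $\Gamma\subset\mathbb P^s(\mathbb C)$, $s\ge3$, be a reduced irreducible curve of degree $k$ that lies in no hyperplane. Then the restriction map

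$$H^0(\mathbb P^s,\mathcal O(d))\to H^0(\Gamma,\mathcal O_\Gamma(d))$$

is surjective for every $d\ge k+1-s$.

The polynomials $1$ and $B_r$, $r\in\mathcal R$, are linearly independent, because they vanish to different orders at $0$. Their span contains $1$ and $p^k$. So they define a morphism $\varphi:\mathbb P^1\to\mathbb P^s$ by forms of degree $k$ without common zero, and its image $\Gamma$ lies in no hyperplane.

By Lemma 3(b), $\varphi$ is injective on $\mathbb C$. Only the point $\infty$ is mapped to the hyperplane at infinity, so $\varphi$ is injective on $\mathbb P^1$.

It is an immersion on $\mathbb C$, because $\beta_1$ and $\beta_k$ have no common zero. It is an immersion at $\infty$, because the span contains $p^k$ and $(p-1)^k$, and their ratio $(1-w)^k$ has nonzero derivative in $w=1/p$ at $w=0$.

Thus $\varphi$ is a closed embedding, $\Gamma$ has degree $k$, and $H^0(\Gamma,\mathcal O_\Gamma(d))$ is the space of all polynomials in $p$ of degree at most $dk$. With $d=k+1-s$, the cited theorem gives a complex polynomial $H$ of degree at most $d$ satisfying (3). Now take the real parts of its coefficients.

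**Part (b).** Consider the linear map sending $(A_1,A_k)$ to the left side of (4). Its domain has dimension $k(k-1)$. Its values are polynomials of degree at most $k(k-2)+k-1=k(k-1)-1$, and these form a space of the same dimension. So it suffices to prove injectivity.

Let $(A_1,A_k)$ be in the kernel. Since $\beta_1=k(1-p)^{k-1}$ and $\beta_k=kp^{k-1}$, there is a polynomial $h$ with

$$A_1(B_1,B_k)=p^{k-1}h(p),\qquad A_k(B_1,B_k)=-(1-p)^{k-1}h(p),\qquad\deg h\le k^2-3k+1 .$$

For a pair $(z,z')$ as in Lemma 3(a), each left side takes the same value at $z$ and at $z'$. Hence $h(z)=\zeta^{-1}h(z')$ and $h(z)=\eta^{-1}h(z')$. As $\zeta\neq\eta$, we get $h(z)=0$. So $h$ has $k^2-3k+2$ different zeros, and $h\equiv0$.

Consequently, for $r=1,k$, the polynomial $(\xi_1,\xi_2)\mapsto A_r(1-\xi_2^k,\xi_1^k)$ vanishes on the line $\xi_1+\xi_2=1$. By symmetry it vanishes on all $k^2$ lines $\zeta\xi_1+\eta\xi_2=1$ with $\zeta^k=\eta^k=1$. Its degree is less than $k^2$, so it is zero, and $A_r=0$. $\square$

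### Proof of Theorems 1 and 2

**Theorems 1(b) and 2(b).** For $s\ge3$, the estimator (6) is unbiased for all $F$ by (3) and (5).

For $s=2$, all stratum sizes are at least $k-2$ after one observation is left out. Condition on $X_i$ in (7) and apply (5). For continuous $F$, identity (4) then gives

$$\mathbb E\,\widehat F^{\rm U}(x)=\sum_{r\in\{1,k\}}\int_0^{F(x)}A_r\bigl(B_1(p),B_k(p)\bigr)\beta_r(p)\,dp=F(x).$$

In both cases $\widehat F^{\rm U}$ vanishes to the left of the data and has uniformly bounded jumps, located at the observations. So the expectation of the signed measure $d\widehat F^{\rm U}$ is $dF$. Since $dF_r\le k\,dF$, Fubini's theorem gives the claim for the mean.

**Theorem 2(a).** Put $p=F(x)$. In either situation the expectation of the estimator is a polynomial in $(B_r(p))_{r\in\mathcal R}$, and the target is $p$ or $x+1-p$. So (3) holds for some polynomial $H$, first on $[0,1]$ and then on all of $\mathbb C$.

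Differentiating at $p=0$ shows that $1\in\mathcal R$, since $\beta_r(0)=0$ for $r>1$. Differentiating at $p=1$ shows that $k\in\mathcal R$. If $\mathcal R=\{1,k\}$, then (3) would give $z=z'$ for the pairs in Lemma 3(a), which is false.

**Theorem 1(a).** Let $T$ be unbiased. We show that $N_k\ge k-t$ whenever $t$ is the largest sampled rank below $k$. This also rules out $k\notin\mathcal R$. The statements for rank $1$ follow by reflection.

Let $G_0,G_1,G_2$ be the uniform distribution functions on $(x-2,x-1)$, $(x-1,x)$ and $(x,x+1)$. For $0<\varepsilon\le1/2$ and $0\le\sigma\le1$ define

$$G:=(1-\varepsilon)G_0+\varepsilon(1-\sigma)G_1+\varepsilon\sigma G_2,\qquad F_{\varepsilon,\sigma}:=G^{1/k}.$$

Under $F_{\varepsilon,\sigma}$, an observation of rank $r$ has density

$$f_r=\binom{k-1}{r-1}G^{r/k-1}(1-G^{1/k})^{k-r}G' .$$

Mark the case $\varepsilon=\sigma=1/2$ with a star. On $(x-2,x+1)$ we have $1/2\le G/G^*\le2$. The ratios $G'/(G^*)'$ and $(1-G)/(1-G^*)$ are at most $2$ on $(x-2,x-1)$ and at most $4\varepsilon$ on $(x-1,x+1)$. Moreover $(1-G)/k\le1-G^{1/k}\le1-G$. Hence, for a constant $C$ depending only on $k$,

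$$f_r\le Cf_r^*\ \text{ everywhere},\qquad f_r\le C\varepsilon^{k-r+1}f_r^*\ \text{ on }(x-1,x+1). \tag{9}$$

Let $\Omega$ be the event that all observations of rank less than $k$ are at most $x-1$. The densities do not depend on $\sigma$ to the left of $x-1$, and $f_k=G'$ is affine in $\sigma$. Therefore $\mathbb E(T1_\Omega)$ is a polynomial in $\sigma$ of degree at most $N_k$. By (9) and $\mathbb E^*|T|<\infty$,

$$\mathbb E(T1_{\Omega^c})=O(\varepsilon^{k-t+1})\quad\text{uniformly in }\sigma .$$

Let $d:=N_k+1$, and let $\Delta$ denote the $d$-th finite difference in $\sigma$ on the grid $\{0,1/d,\dots,1\}$. It annihilates the polynomial, so

$$\Delta\theta(F_{\varepsilon,\sigma})=O(\varepsilon^{k-t+1}).$$

On the other hand, $\theta(F_{\varepsilon,\sigma})$ equals $(1-\varepsilon\sigma)^{1/k}$ or $x+1-\int_{x-2}^{x+1}G(y)^{1/k}dy$. Note that $\partial G/\partial\sigma=\varepsilon(G_2-G_1)\le0$ and that $1/k$ is not an integer. So in either case the $d$-th derivative in $\sigma$ has constant sign and modulus at least $c\,\varepsilon^d$, for some $c>0$. Thus $|\Delta\theta(F_{\varepsilon,\sigma})|\ge c'\varepsilon^d$ with $c'>0$. Letting $\varepsilon\to0$ yields $d\ge k-t+1$, as claimed. $\square$

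### Proof of Theorem 5

*Step 1: $\widehat F^{\rm Z}$ is a smooth increasing function of the $\widehat F_r$.* For $y\in[0,1]^{\mathcal R}$ put

$$\Psi(y,p):=\sum_{r\in\mathcal R}\pi_r\,v_r^{\rm Z}(p)\bigl(y_r-B_r(p)\bigr).$$

The functions $v_r^{\rm Z}$ are rational and positive on $[0,1]$; note that $v_r^{\rm L}(0)=r$ and $v_r^{\rm L}(1)=k+1-r$. Thus $\Psi(y,0)\ge0\ge\Psi(y,1)$.

We claim that $\partial_p\Psi<0$ at every zero $p\in[0,1]$ of $\Psi(y,\cdot)$. For ${\rm Z}={\rm M}$ this holds because $\sum_r\pi_r\beta_r>0$ on $[0,1]$.

Now let ${\rm Z}={\rm L}$. A zero at $p=0$ forces $y=0$, and then $\partial_p\Psi=-k\pi_1<0$. The case $p=1$ is symmetric. For $0<p<1$,

$$\Psi(y,p)=p(1-p)\,\partial_p\sum_r\pi_r\bigl[y_r\log B_r(p)+(1-y_r)\log(1-B_r(p))\bigr].$$

The ratio $B_r/\beta_r$ is a positive multiple of $p\sum_{j\ge r}\binom kj(p/(1-p))^{j-r}$, which has a positive derivative. So $(\log B_r)''<0$, and by symmetry $(\log(1-B_r))''<0$. This proves the claim.

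Hence $\Psi(y,\cdot)$ has exactly one zero $H^\pi(y)$ in $[0,1]$. By the implicit function theorem, $H^\pi$ extends smoothly to a neighborhood of the cube and depends smoothly on $\pi$. Its partial derivatives $\pi_rv_r^{\rm Z}/(-\partial_p\Psi)$ are positive on the cube, and $H^\pi((B_r(p))_r)=p$ for all $p$ near $[0,1]$. By (2),

$$\widehat F_n^{\rm Z}=H^{\pi_n}\bigl((\widehat F_r)_r\bigr)\quad\text{with }\pi_n:=(N_r/n)_r ,$$

and $H^{\pi_n}\to H^\pi$ in $C^1$ on the cube.

*Step 2: Polynomial approximation that is exact on the curve.* Let $B:\mathbb R\to\mathbb R^d$ be a polynomial map with $B_1$ and $B_k$ among its components and with $B([0,1])\subset Q:=[0,1]^d$. Suppose that $H_0\circ B={\rm id}$ for some polynomial $H_0$. Let $H^*$ be smooth near $Q$, with $H^*\circ B={\rm id}$ near $[0,1]$. We claim that $H^*$ is a limit in $C^1(Q)$ of polynomials $H$ with $H\circ B={\rm id}$.

If $B(p)\in Q$, then $|p|\le1$ and $|1-p|\le1$, so $p\in[0,1]$. Also $|B(p)|\to\infty$ as $|p|\to\infty$. Take a smooth cutoff function $\chi$ that equals one near $Q$ and is supported in a sufficiently small neighborhood of $Q$. Then

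$$\widetilde H:=\chi H^*+(1-\chi)H_0$$

is smooth on $\mathbb R^d$ and satisfies $\widetilde H\circ B={\rm id}$ on all of $\mathbb R$.

Choose polynomials $P_j\to\widetilde H$ in $C^1$ on compact sets. The polynomials $e_j:={\rm id}-P_j\circ B$ then tend to zero in $C^1$ on compact intervals. So the polynomials $P_j+e_j\circ H_0$ have the required properties.

*Step 3: The case $s\ge3$.* Fix $\varepsilon>0$. By Lemma 4(a) and Steps 1 and 2, there is a polynomial $H$ that satisfies (3), has positive partial derivatives on the cube, and lies within $\varepsilon$ of $H^\pi$ in $C^1$. Define $\widehat F_n^{\rm U}$ by (6) with this $H$. For large $n$ it is unbiased by (5).

The coefficients of $H_{\mathbf N}$ differ from those of $H$ by $O(1/n)$. So for large $n$, $H_{\mathbf N}$ is increasing in each argument on the cube. Furthermore

$$H_{\mathbf N}(0,\dots,0)=H(0,\dots,0)=0,\qquad H_{\mathbf N}(1,\dots,1)=H(1,\dots,1)=1 .$$

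Thus (i) and (ii) hold.

For large $n$, the function $H-H^{\pi_n}$ vanishes on the curve $(B_r(p))_r$, $p\in[0,1]$, and its partial derivatives on the cube are at most $2\varepsilon$ in modulus. Therefore

$$\|\widehat F_n^{\rm U}-\widehat F_n^{\rm Z}\|_\infty\le2\varepsilon\sum_{r\in\mathcal R}\|\widehat F_r-F_r\|_\infty+O(1/n),$$

with a nonrandom remainder that does not depend on $F$. Massart's (1990) inequality

$$\mathbb P\bigl(\|\widehat F_r-F_r\|_\infty>y\bigr)\le2e^{-2N_ry^2}$$

gives $\mathbb E\|\widehat F_r-F_r\|_\infty^2\le1/N_r$. So the limit superior of the quantity in (iii) is at most $C\varepsilon^2$, with $C$ depending only on $\pi$. Letting $\varepsilon=\varepsilon_n$ tend to zero sufficiently slowly proves the theorem for $s\ge3$.

*Step 4: The case $\mathcal R=\{1,k\}$.* We manufacture a third stratum. Take three different observations: two maxima $X,X''$ and a minimum $X'$. Let $Y:=X$ if $X<X'$, and $Y:=X''$ otherwise. For continuous $F$, the variable $Y$ has distribution function $B_\circ(F)$, where

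$$B_\circ(p):=\int_0^pk\,w^{k-1}(1-w)^k\,dw+(1-c)B_k(p),\qquad c:=\binom{2k}k^{-1}.$$

The integral equals $c$ times the polynomial belonging to rank $k$ in a set of size $2k$. The polynomials belonging to the ranks $1$ and $2k$ in such a set are $1-(1-B_1)^2$ and $B_k^2$. Apply Lemma 4(a) with set size $2k$ and ranks $\{1,k,2k\}$. It shows that $p$ is a polynomial in $B:=(B_1,B_k,B_\circ)$.

For small $\varepsilon>0$, the function

$$H^*(y_1,y_k,y_\circ):=H^\pi(y_1,y_k)+\varepsilon\bigl(y_\circ-B_\circ(H^\pi(y_1,y_k))\bigr)$$

has positive partial derivatives on $[0,1]^3$ and satisfies $H^*\circ B={\rm id}$ near $[0,1]$. Step 2 yields a polynomial $H$ with the same two properties that lies within $\varepsilon$ of $H^*$ in $C^1$.

Use $\lfloor\varepsilon n\rfloor$ disjoint triples of observations to produce independent copies of $Y$, and let $\widehat F_\circ$ be their empirical distribution function. Let $\widetilde F_1,\widetilde F_k$ be the empirical distribution functions of the unused minima and maxima. Define

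$$\widehat F_n^{\rm U}:=H_{\mathbf N'}(\widetilde F_1,\widetilde F_k,\widehat F_\circ),$$

where $\mathbf N'$ lists the three new stratum sizes. Properties (i) and (ii) follow as in Step 3.

Regard $H^{\pi_n}$ as a function of three arguments. Then $H-H^{\pi_n}$ vanishes on $B([0,1])$ and has gradient $O(\varepsilon)$ for large $n$. Also $H^{\pi_n}$ is Lipschitz, uniformly in $n$. Hence, with $C$ independent of $\varepsilon$,

$$\|\widehat F_n^{\rm U}-\widehat F_n^{\rm Z}\|_\infty\le C\varepsilon\|\widehat F_\circ-B_\circ(F)\|_\infty+C\sum_{r\in\{1,k\}}\bigl(\varepsilon\|\widetilde F_r-F_r\|_\infty+\|\widetilde F_r-\widehat F_r\|_\infty\bigr)+O(1/n).$$

The difference $\widehat F_r-\widetilde F_r$ is a factor $O(\varepsilon)$ times the difference between the empirical distribution functions of the used and the unused observations of rank $r$. The used observations number of order $\varepsilon n$. By Massart's inequality, the limit superior of $n$ times the second moment of the right side is therefore $O(\varepsilon)$, uniformly in $F$. Letting $\varepsilon=\varepsilon_n$ tend to zero sufficiently slowly completes the proof. $\square$
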